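# The Energy Needed to Keep a Jump Ornstein–Uhlenbeck Bridge below a Ceiling, with an Extension to Linear Systems with Memory

Claude

*Autonomous unpublished manuscript*

*Abstract*— We determine how reliably a drift control can keep a jump Ornstein–Uhlenbeck bridge, possibly self-exciting, below a ceiling. The jumps are positive, their Lévy measure has all moments, and their initial intensity is positive. Energy is charged for the drift added to the regulator of the bridge. No control of finite expected energy excludes an overflow. For every energy budget, we find the best achievable tail of the maximum, up to a bounded shift of the ceiling and a factor arbitrarily close to one in the exponent. For bounded jumps, this tail is doubly exponential. If the ceiling lies strictly between $n-1$ and $n$ maximal jumps above the higher endpoint, the least energy for overflow probability $\varepsilon$ is asymptotic to an explicit constant times $\varepsilon^{-1/(2^n-1)}$. The tail law and this exponent extend, with $2$ replaced by $2\sigma/(2\sigma-1)$, to linear systems with a free endpoint whose output receives the jumps directly and the control through a kernel of order $\sigma>1/2$.

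## I. INTRODUCTION

### A. Study Background

A stochastic bridge is a process forced to take a prescribed value at a prescribed time. Chen and Georgiou [2] derived Gaussian bridges from linear-quadratic (LQ) control. Yoshioka and Yamazaki [1] carried this construction over to the Ornstein–Uhlenbeck (OU) process driven by a subordinator. They also gave an approximate self-exciting (SE) version and applied it to streamflow. The first problem they leave open is to constrain the path before the terminal time, in particular its maximum. This is the constraint that matters in flood control.

For Brownian noise, such constraints are well understood. Conditioning the process to stay below a ceiling amounts to a change of drift with finite energy. Lasry and Lions [3] solved the state-constrained control problem. Ata, Harrison and Shepp [4] found the exact trade-off between power and overflow for a Brownian buffer. Lifshits and Setterqvist [5] studied the least energy needed to follow a Brownian path within a given distance.

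With jumps, conditioning changes the jump intensity, and a drift cannot imitate this. Dynamic programming characterizations exist for Markovian queues with adjustable service rate [6] and for state-constrained jump diffusions [7]. To our knowledge, the asymptotic trade-off between energy and overflow probability has not been determined for subordinator-driven systems.

### B. Objective and Contribution

We determine this trade-off for Lévy measures with all moments, including those of infinite activity, when the initial jump intensity is positive.

- **Theorem 1** treats a fixed budget and a high ceiling $K$. If jumps larger than $z$ have rate about $e^{-\psi(z)}$, the optimal overflow exponent of the bridge is governed by
$$\inf\{\psi(z_0)+2\psi(z_1)+4\psi(z_2)+\cdots:\ z_0+z_1+\cdots\ge K\}.$$
This expression does not involve the budget, the reversion rate, or the strength of self-excitation.
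- **Theorem 2** treats a fixed ceiling. It gives the least energy for the bridge, with its exact constant, as the overflow probability tends to zero. For bounded jumps, a discrete set of ceilings is excluded.
- **Theorems 1 and 3** also cover multi-dimensional and long-memory linear systems with a free endpoint. The base $2$ becomes $2\sigma/(2\sigma-1)$, where $\sigma$ is the order of the control kernel.

Two ideas have precedents elsewhere. Repeated squaring of probabilities underlies the doubly logarithmic law for balanced allocations [8]. Spending a large energy on a rare event is a standard device in feedback coding [9].

## II. BRIDGE UNDER A CEILING

### A. Jump Input

Let $\nu\ne0$ be a measure on $(0,\infty)$. Set $\lambda(x)=\max\{1+px,0\}$ with $p\ge0$, and let $x_0$ be the initial state. Throughout, we assume
$$\int z^j\,\nu(dz)<\infty\quad(j=1,2,\dots),\qquad \lambda(x_0)>0. \tag{1}$$
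Write $\bar\nu(z)=\nu([z,\infty))$ and $a=\sup\operatorname{supp}\nu\in(0,\infty]$, with the convention $0\cdot\infty=0$.

Let $N$ be a Poisson random measure with compensator $\nu(dz)\,dw\,dt$ in a filtration satisfying the usual conditions. The cumulative input to the state $X$ is
$$J_t=\int_0^t\!\int_0^\infty\!\int_0^{\lambda(X_{s-})}z\,N(dz,dw,ds).$$
A real progressively measurable control $u$ is *admissible* if its energy
$$\mathcal E(u)=\tfrac12\,\mathbb E\int_0^1u_t^2\,dt$$
is finite. Randomized controls are thus allowed. The letter $C$ denotes constants that may change from line to line.

### B. Controlled Bridge

Fix $\hat x,\rho\in\mathbb R$ and a bounded measurable function $b$. The *bridge model* is
$$dX_t=\big(-\alpha_t(X_t-\hat x)+b_t+u_t\big)dt+dJ_t,\qquad \alpha_t=\rho\coth(\rho(1-t)), \tag{2}$$
with $X_0=x_0$, and with $\alpha_t=(1-t)^{-1}$ if $\rho=0$. For $u=0$, it includes the OU bridge and the SE bridge given by equations (17) and (39) of [1].

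Variation of constants gives
$$X_t=\xi_t+\int_{(0,t]}k(t,s)\,dJ_s+\int_0^tg(t,s)u_s\,ds. \tag{3}$$
Here $\xi$ is deterministic and continuous, $\xi_0=x_0$, $\xi_1=\hat x$, and
$$k(t,s)=g(t,s)=\exp\Big(-\int_s^t\alpha_{s'}\,ds'\Big)\le\frac{1-t}{1-s}. \tag{4}$$
As $t\to1$, the jump integral in (3) vanishes by dominated convergence. The last integral is at most $\sqrt{1-t}\,\|u\|_{L^2}$ in absolute value. Thus **every admissible control yields a bridge**, with $X_{1-}=\hat x=:X_1$ almost surely (a.s.).

**Remark 1** For $p=0$, completing the square in the penalized LQ problem of [1] shows that the cost of a control exceeds the optimum by the energy of its deviation from the optimal feedback. The optimum itself diverges with the penalty, so this excess is the natural price of an additional constraint. For $p>0$, $\mathcal E(u)$ measures the deviation from the approximate regulator of [1].

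### C. Linear Systems with Memory

The *Volterra model* is (3) with a free endpoint, a continuous deterministic $\xi$ with $\xi_0=x_0$, and convolution kernels $k(t-s)$ and $g(t-s)$. We assume that $k$ is continuous on $[0,1]$ and
$$|k(t)-1|\le Ct^\beta,\qquad g=c_g\,(I_\sigma+\ell*I_\sigma),\qquad I_\sigma(t)=\frac{t^{\sigma-1}}{\Gamma(\sigma)}, \tag{5}$$
where $\beta>0$, $\sigma>1/2$, $c_g\neq0$ and $\ell\in L^1(0,1)$.

This covers the scalar output $X=\mathbf C\mathbf x$ of
$$d\mathbf x=(\mathbf A\mathbf x+\mathbf Bu)\,dt+\mathbf D\,dJ$$
whenever $\mathbf{CD}=1$ and the control affects the output. In that case, $\sigma$ is the relative degree, namely the least $j$ with $\mathbf{CA}^{j-1}\mathbf B\ne0$. It also covers long-memory kernels such as $k=g=(1+t)^{-\mu}$, and fractional control kernels.

For the bridge model, we put $\sigma=\beta=1$. In both models, we set
$$\gamma=\frac{2\sigma}{2\sigma-1},\qquad M=\sup k,\qquad S=\sup_{0\le t\le1}X_t .$$
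Thus $\gamma=2$ for the bridge. Since $\lambda$ is Lipschitz and $k$ is bounded, Picard iteration in the expected total variation of $J$ gives a pathwise unique solution of (3). By localization, this also holds if $u$ is only a.s. square integrable.

## III. ANALYSIS OF A HIGH CEILING

Set $\psi(z)=\max\{1,-\log\bar\nu(z)\}\in[1,\infty]$ and
$$\Psi(x)=\inf\Big\{\sum_{j=0}^{n-1}\gamma^j\psi(z_j):\ n\ge1,\ z_j>0,\ \sum_{j=0}^{n-1}z_j\ge x\Big\}. \tag{6}$$
The function $\Psi$ is finite and nondecreasing, and
$$\Psi(x+z)\le\gamma\Psi(x)+\psi(z). \tag{7}$$

**Theorem 1** *Consider either model under (1). For every $B>0$ and $\theta\in(0,1)$, there is a constant $C$ with the following properties.*

*(a) Every control with $\mathcal E(u)\le B$ satisfies*
$$\mathbb P(S>K)\ge\exp\big(-\theta^{-1}\Psi(K+C)\big)\quad\text{for all }K\ge0 .$$

*(b) There is a single control with $\mathcal E(u)\le B$ such that*
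$$\mathbb P(S>K)\le\exp\big(-\theta\,\Psi(K-C)\big)\quad\text{for all }K\ge C .$$

*In particular, no admissible control keeps $X$ below a constant a.s.*

The next two sub-sections prove the two parts. Three deterministic lemmas are deferred to the appendix.

### A. Unavoidable Cascades

On an event of probability $\pi$, the controller can afford an energy of order $1/\pi$. It then needs a time of order $\pi^{\gamma-1}$ to move the state. A further jump arrives within that time with overall probability of order $\pi^\gamma$. The following proposition makes this precise.

**Proposition 1** *Let $\delta\in(0,1]$ satisfy $\lambda_0:=\lambda(x_0-2\delta)>0$. There is $c\in(0,1)$ such that, for all $B\ge1$, all controls with $\mathcal E(u)\le B$, and all $z_1,\dots,z_n>0$,*
$$\mathbb P\Big(S\ge x_0-3\delta+\sum_{j=1}^nz_j\Big)\ge B\Big(\frac cB\Big)^{\gamma^n}\exp\Big(-\sum_{j=1}^n\gamma^{n-j}\psi(z_j)\Big). \tag{8}$$

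**Proof**

We may assume that every $\psi(z_j)$ is finite. Choose $t_0\le1/2$ such that, for $s\le t\le t_0$,
$$|\xi_t-x_0|\le\delta,\qquad k(t,s)\ge1-C(t-s)^\beta\ge0,\qquad \int_s^tg(t,s')^2ds'\le C(t-s)^{2\sigma-1}.$$
Put $\pi_0=1$ and $c_2=\min\{1,\lambda_0\}/4$. For a small $c_1\in(0,1)$, define
$$\tau_j=c_1\big(4^{-j}\pi_j/B\big)^{\gamma-1},\qquad \pi_{j+1}=c_2e^{-\psi(z_{j+1})}\tau_j\pi_j .$$
The $\tau_j$ decrease at least geometrically, so $\sum_{i\ge j}\tau_i\le C\tau_j$. For small $c_1$, their sum is at most $t_0$. Moreover,
$$\log(B/\pi_{j+1})\le\gamma\log(B/\pi_j)+\psi(z_{j+1})+C(1+j).$$
Hence $\pi_n$ is at least the right side of (8) for a suitable $c$.

Let $T_0=0$. Let $T_{j+1}$ be the time of the first point of $N$ after $T_j$ with $z\ge z_{j+1}$ and $w\le\lambda_0$. Such points have rate $\mu_j=\lambda_0\bar\nu(z_{j+1})$. Put $B_j=4B/\pi_j$, $A_0=\Omega$, and
$$s_j=(T_j+\tau_j)\wedge\inf\Big\{t\ge T_j:\int_{T_j}^tu_s^2\,ds\ge B_j\Big\},\qquad A_{j+1}=A_j\cap\{T_{j+1}\le s_j\}.$$
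Markov's inequality gives $\mathbb P(\|u\|_{L^2}^2\ge B_j)\le\pi_j/2$. By compensation,
$$\mathbb P(A_{j+1})=\mu_j\,\mathbb E\big[1_{A_j}(s_j\wedge T_{j+1}-T_j)\big]\ge\mu_j\tau_j\big(\mathbb P(A_j)-\pi_j/2-\mathbb P(A_{j+1})\big).$$
If $\mathbb P(A_j)\ge\pi_j$, it follows that $\mathbb P(A_{j+1})\ge\min\{1,\mu_j\tau_j\}\pi_j/4\ge\pi_{j+1}$. Therefore $\mathbb P(A_n)\ge\pi_n$.

On $A_n$, apply the Cauchy–Schwarz inequality on each interval $[T_j,T_{j+1}]$. Since $(\gamma-1)(2\sigma-1)=1$, we obtain for $t\le T_n$
$$\Big|\int_0^tg(t,s)u_s\,ds\Big|\le C\sum_jB_j^{1/2}\tau_j^{\sigma-1/2}\le Cc_1^{\sigma-1/2}\le\delta,$$
provided that $c_1$ is small. Thus $X\ge x_0-2\delta$ on $[0,T_n]$, and all $n$ selected points are jumps of $J$. Consequently,
$$X_{T_n}\ge x_0-2\delta+\sum_{j=1}^nz_j-C\sum_{j=1}^{n-1}z_j\tau_j^\beta .$$
We have $\pi_j\le e^{-\psi(z_j)}$, and $ze^{-\beta(\gamma-1)\psi(z)}$ is bounded by (1). The last term is therefore at most $Cc_1^\beta\le\delta$ for small $c_1$. All restrictions on $c_1$ are independent of $B$, $n$ and the $z_j$. □

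**Proof of Theorem 1(a)**

We may assume $B\ge1$. Apply Lemma 1(a) with $C_1=\log(B/c)$ and $x=K+|x_0|+4$. Insert the resulting sequence, in reverse order, into (8). □

### B. A Matching Control

We collect the input into packets and cancel each packet by a pulse. The pulse is made shorter when more input is waiting to be cancelled.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For the bridge, the pulse of duration $\tau$ is $\varphi_\tau(t)=\tau^{-1}\chi'(t/\tau)$. For the Volterra model, it is the causal solution of $g*\varphi_\tau=M\chi(\cdot/\tau)$ given by Lemma 2.

**Proof of Theorem 1(b)**

Fix $\eta\in(0,1]$ with $\bar\nu(\eta)>0$. Put $\kappa=\max\{3,2/\beta\}$ and $\kappa_1=2+\kappa(2\sigma-1)$. For $y\ge0$, define
$$\hat\Psi(y)=\Psi\Big(y+\frac1{1+y}\Big),\qquad r(y)=\frac{\eta}{(2+y)^2},\qquad \tau(y)=\frac{c_0}{h}(2+y)^{-\kappa}e^{-\theta(\gamma-1)\hat\Psi(y)},$$
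$$U(y)=(2+y)^{\kappa_1}e^{\theta\hat\Psi(y)},\qquad V(y)=(2+y)^{\kappa_1}e^{\theta\gamma\hat\Psi(y)}. \tag{9}$$
We will first choose $c_0\in(0,1]$ small and then $h\ge1$ large. No constant $C$ below depends on $h$. Lemma 1(b) provides a nondecreasing function $G$, constant on $(0,\eta]$, such that
$$U\big(y+r(y)+(z\vee\eta)\big)\le G(z)V(y),\qquad \int z^jG(z)\,\nu(dz)<\infty\quad(j\ge1). \tag{10}$$

*Step 1: construction.* Let $J^h=(J-h)^+$ and $T_0=0$. Packet $i$ has a time $T_i$, a size $q_i$ and a duration $\tau_i$. The backlog is the left-continuous process
$$Y_t=\sum_iq_i1\{T_i<t\le T_i+\tau_i\}.$$
Given the first $i-1$ packets, compute $Y$ from them and set
$$T_i=\inf\{t\in(T_{i-1},1):J^h_t-J^h_{T_{i-1}}\ge r(Y_t)\},\qquad q_i=J^h_{T_i}-J^h_{T_{i-1}},$$
$$y_i=Y_{T_i}+q_i,\qquad \tau_i=\tau(y_i).$$
The construction stops if $T_i=\infty$. The control is
$$u=-\sum_iq_i\varphi_{\tau_i}(\cdot-T_i).$$
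Each stage involves finitely many pulses, so the recursion is well defined. Step 3 will show that it stops a.s.

The backlog is nonincreasing on $(T_{i-1},T_i]$. Together with the right continuity of $J$, this gives
$$q_i-\Delta J^h_{T_i}\le r(Y_{T_i})\le q_i. \tag{11}$$
Every pulse contributes a nonpositive term to (3), so $\lambda(X_t)\le C(1+J_t)$. By (1) and Gronwall's lemma, each moment of $J_{T_i\wedge1}$ is bounded uniformly in $i$ and $h$.

*Step 2: a pathwise bound.* Call packet $j$ active at time $t$ if $T_j\le t\le T_j+\tau_j$. Let $j_1<\dots<j_l$ be the active packets, and put $Q_i=q_{j_1}+\dots+q_{j_i}$, with $Q_0=0$. The first $i$ of these packets were all active at $T_{j_i}$. Hence
$$Q_i\le y_{j_i},\qquad t-T_{j_i}\le\tau(Q_i). \tag{12}$$
We claim that
$$X_t\le Ch+Q_l. \tag{13}$$
The input belonging to no packet has mass at most $h+1$. An expired packet and its pulse together contribute at most $0$ to (3). For the bridge, this holds because $k(t,\cdot)$ is increasing. For the Volterra model, it holds because $k\le M$. Since $k\le1$ for the bridge, (13) follows in that case.

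In the Volterra model, (11) shows that packet $j_i$ consists of its final jump and an earlier part of mass at most $\min\{q_{j_i},1\}$. For $i\ge2$, that part arrived after $T_{j_{i-1}}$. Also, $\tau(y)^\beta\le(2+y)^{-2}$. By (5) and (12), the active packets contribute at most
$$Q_l+M+C\sum_{i\ge1}\frac{q_{j_i}}{(2+Q_i)^2}+C\sum_{i\ge2}\frac{\min\{q_{j_i},1\}}{(2+Q_{i-1})^2}.$$
Each sum is at most $\int_0^\infty(1+y)^{-2}dy$. This proves (13).

*Step 3: a weighted count of packets.* For every packet,
$$U(y_i)\le\sum_{T_{i-1}<s\le T_i}\frac{\Delta J^h_s}{r(Y_s)}\,G(\Delta J_s)V(Y_s). \tag{14}$$
If $\Delta J^h_{T_i}\ge\eta$, the last term alone suffices, by (10) and (11). Otherwise, $U(y_i)\le G(\eta)V(Y_{T_i})$. In that case, (14) follows from $Y_s\ge Y_{T_i}$ and $\sum_s\Delta J_s^h=q_i\ge r(Y_{T_i})$.

Let $\Sigma_l=\mathbb E\sum_{i\le l}U(y_i)1\{T_i<1\}$. By (13), $\lambda(X_{t-})\le Ch(2+Y_t)$ for almost every $t$. Compensating (14) gives
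$$\Sigma_l\le Ch\,\mathbb E\int_0^{T_l\wedge1}(2+Y_t)^3V(Y_t)\int zG(z)1\{J_{t-}+z>h\}\,\nu(dz)\,dt .$$
When $Y_t>0$, (12) bounds $Y_t$ by $y_j$ for some active packet $j<l$. Packet $j$ is active for a time $\tau(y_j)$, and
$$h\,\tau(y)(2+y)^3V(y)\le c_0U(y).$$
These times therefore contribute at most $Cc_0\Sigma_{l-1}$, with $C$ independent of $c_0$. Fix $c_0$ so that $Cc_0\le1/2$.

The times with $Y_t=0$ contribute at most
$$\omega(h):=Ch\Big(\sup_l\mathbb P(J_{T_l\wedge1}>h/2)+\int_{z>h/2}zG(z)\,\nu(dz)\Big).$$
This tends to zero faster than every power of $h$. From $\Sigma_l\le\omega(h)+\Sigma_{l-1}/2$, we obtain
$$\mathbb E\sum_iU(y_i)\le2\omega(h). \tag{15}$$
Since $U\ge1$, the number of packets is a.s. finite.

*Step 4: energy and tail.* For $t\ge T_i$, the active packets have total size at most $y_i+J_t-J_{T_i}$. By (13) and Gronwall's lemma,
$$\mathbb E[J_1-J_{T_i}\mid\mathcal F_{T_i}]\le C(h+y_i).$$
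Lemma 2 now gives
$$\mathcal E(u)\le C\,\mathbb E\sum_iq_i\tau_i^{1-2\sigma}(y_i+J_1-J_{T_i})\le Ch\,\mathbb E\sum_i(2+y_i)^2\tau(y_i)^{1-2\sigma}\le Ch^{2\sigma}\omega(h).$$
The last step uses $(\gamma-1)(2\sigma-1)=1$, the definition of $\kappa_1$, and (15). Choose $h$ so large that $\mathcal E(u)\le B$ and $2\omega(h)\le1$.

For $K\ge Ch$, (12) and (13) show that $S>K$ requires $y_i>K-Ch$ for some $i$. By (15), this has probability at most $e^{-\theta\Psi(K-Ch)}$. □

## IV. ANALYSIS OF A FIXED CEILING

We now fix $K$ and study the least energy for a given reliability,
$$e_K(\varepsilon)=\inf\{\mathcal E(u):\mathbb P(S>K)\le\varepsilon\}.$$
Let $\zeta=\inf\{t:X_t>K\}$. Let $\bar J$ be the subordinator formed from the points of $N$ with $w\le\lambda(K)$. Up to time $\zeta$, every jump of $J$ is a jump of $\bar J$.

### A. Exact Energy for the Bridge

For a nondecreasing function $f$, put
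$$\mathcal Jf(x)=\lambda(x)\int\big(f(x+z)-f(x)\big)\,\nu(dz).$$
Define recursively
$$W_0=1_{(K,\infty)},\qquad W_j(x)=\int_{-\infty}^x\sqrt{2\,\mathcal JW_{j-1}(y)}\,dy. \tag{16}$$
Each $W_j$ is a classical least-action (Agmon) distance, whose potential is generated by the preceding function. Its basic properties are collected in Lemma 3.

**Theorem 2** *Consider the bridge model under (1). Put $\bar x=\max\{x_0,\hat x\}$, and suppose that*
$$\bar x+(n-1)a<K<\bar x+na$$
*for an integer $n\ge1$. Set $m=2^n$ and $w=W_n(x_0)+W_n(\hat x)\in(0,\infty)$. Then*
$$\lim_{\varepsilon\to0}\varepsilon^{1/(m-1)}e_K(\varepsilon)=c_*:=(m-1)\Big(\frac wm\Big)^{m/(m-1)}. \tag{17}$$

For unbounded jumps, this applies with $n=1$ to every $K>\bar x$.

**Proof**

Absorbing $b$ into $u$ changes $\sqrt{e_K}$ by a bounded amount, so we may assume $b=0$. Write $D_t=-\alpha_t(X_t-\hat x)+u_t$ for the drift. Since $\alpha'=\alpha^2-\rho^2$,
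$$u_t^2=D_t^2+\rho^2(X_t-\hat x)^2+\big[\alpha_t'(X_t-\hat x)^2+2\alpha_t(X_t-\hat x)D_t\big]. \tag{18}$$
The bracket is the drift of $\alpha_t(X_t-\hat x)^2$. We also use the chain rule
$$f(X_t)=f(x_0)+\int_0^tf'(X_s)D_s\,ds+\sum_{s\le t}\Delta f(X_s),\qquad t<1. \tag{19}$$
It extends from continuous to bounded Borel $f'$ by the monotone class theorem. For $\Lambda>1$, put $\Lambda_j=\Lambda^{2^{-j}}$, so that $\Lambda_j^2=\Lambda_{j-1}$.

*Step 1: a recursion valid for all controls.* Suppose that $\mathbb P(S>K)\le\varepsilon$. For the lower bound, we may assume $\mathcal E(u)\le c_*\varepsilon^{-1/(m-1)}$. Put $t_*=1-\varepsilon^4$ and $T=\zeta\wedge t_*$.

Up to time $T$, the jumps of $\alpha_t(X_t-\hat x)^2$ have compensator at most $C\alpha_t\,dt$. Integrating (18) therefore gives
$$\tfrac12\mathbb E\int_0^TD_t^2\,dt\le\mathcal E(u)+C\log(1/\varepsilon). \tag{20}$$
By (3) and (4),
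$$\mathbb E\big[|X_{t_*}-\hat x|;\,\zeta>t_*\big]\le C\varepsilon^4\log(1/\varepsilon)+\varepsilon^2\sqrt{2\mathcal E(u)}\le C\varepsilon. \tag{21}$$

Put $\hat W_0=W_0$. For $1\le j\le n$, define
$$Z_j=\big(K-ja,\ K-(j-1)a\big],\qquad \hat W_j(x)=W_j\big(x\wedge(K-(j-1)a)\big),$$
$$e_j=\tfrac12\mathbb E\int_0^TD_t^21\{X_t\in Z_j\}\,dt,\qquad o_j=\mathbb E\int_0^T\mathcal J\hat W_{j-1}(X_t)\,dt .$$
Because jumps do not exceed $a$, we have $\hat W_j'=(2\mathcal J\hat W_{j-1})^{1/2}1_{Z_j}$ almost everywhere.

Compensation gives $o_1\le\varepsilon$. For $j<n$, the bounded function $\hat W_j$ vanishes near $\hat x$, so (21) gives $\mathbb E\hat W_j(X_T)\le C\varepsilon$. Apply (19) to $\hat W_j$, truncating its derivative and using monotone convergence if it is unbounded. The Cauchy–Schwarz inequality yields
$$o_{j+1}\le C\varepsilon+\mathbb E\int_0^T\hat W_j'(X_t)|D_t|\,dt\le C\varepsilon+2\sqrt{e_jo_j}\qquad(j<n). \tag{22}$$
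By (20) and induction, $o_j\le C\varepsilon^{(2^{n+1-j}-1)/(m-1)}$. In particular, $o_1,\dots,o_n$ tend to zero.

*Step 2: the path must descend and return.* Let $F(x)=W_n(x\wedge\bar x)$. By Lemma 3(a), $F$ is Lipschitz, since $\bar x$ is interior to $Z_n$. For each $\delta\in(0,1/4)$, we claim that
$$F\le\delta+C_\delta\sum_{j=1}^n\mathcal J\hat W_{j-1}\quad\text{on }(-\infty,K]. \tag{23}$$
It suffices to bound the sum away from zero where $F>\delta$. We use Lemma 3(a) in three regions.

- On $Z_n\cap\{F>\delta\}$, the function $\mathcal J\hat W_{n-1}$ is at least its positive value at the first point where $F=\delta$.
- On the upper half of $Z_j$ with $j<n$, the function $\mathcal J\hat W_{j-1}$ is at least its positive value at the midpoint.
- On the lower half of that zone, $\mathcal J\hat W_j(x)\ge\lambda(\bar x)\bar\nu(a/2)\big(W_j(x+a/2)-W_j(x)\big)$. This is bounded away from zero because $W_j$ is continuous and strictly increasing on the closure of $Z_j$.

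Averaging (23) over time gives $t_1\in[1-2\delta,1-\delta]$ with $\mathbb EF(X_{t_1\wedge\zeta})\le\delta+o(1)$. Apply (19) to $F$ before and after $t_1\wedge\zeta$. On the first interval, jumps only increase $F$. On the second, their expected contribution is at most $C\delta$. Moreover, $\mathbb EF(X_T)\to F(\hat x)$ by (21). Adding the two inequalities, we obtain
$$w-C\delta-o(1)\le\mathbb E\int_0^TF'(X_t)|D_t|\,dt\le2\sqrt{e_no_n}. \tag{24}$$

Now use $2\Lambda_j\sqrt{e_jo_j}\le e_j+\Lambda_{j-1}o_j$, first in (24) and then repeatedly in (22). The zones are disjoint, so (20) gives
$$(w-C\delta-o(1))\Lambda^{1/m}\le\mathcal E(u)+\Lambda\varepsilon+C\varepsilon\Lambda^{1/2}+C\log(1/\varepsilon).$$
Take $\Lambda=(w/(m\varepsilon))^{m/(m-1)}$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves the lower bound in (17).

*Step 3: a feedback for the penalized problem.* Take $\delta>0$ with $\bar x+2\delta<K-(n-1)a$. Let $f_j$ be the approximations of $W_j$ in Lemma 3(b), and put
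$$\Phi=\sum_{j=0}^{n-1}\Lambda_jf_j.$$
Then $\Phi=0$ on $(-\infty,\bar x]$ and $\Phi\ge\Lambda$ on $[K,\infty)$. The recursion gives
$$\mathcal J\Phi=\tfrac12\sum_{j=1}^n\Lambda_j^2(f_j')^2\le\tfrac12(\Phi')^2+\tfrac12\Lambda_n^2(f_n')^2. \tag{25}$$
Choose a bounded Lipschitz function $H\ge0$ with $|H-\Phi'|\le1$.

Put $L=\Lambda_n^{1/10}$ and $q(x)=f_n'(x+\delta)+L^{-2}$. Let $y_t$ be the deterministic path that descends from $x_0$ to $-L$ at speed $\Lambda_nq(y_t)$, rests there, and ascends at that speed so as to reach $\hat x$ at time $1$. Each transit lasts at most $t_L=CL^3/\Lambda_n$, which tends to zero as $\Lambda\to\infty$. Use the bounded control
$$u_t=\big(u^0_t-H(X_t)\big)1\{t<\zeta\},\qquad u_t^0=\dot y_t+\alpha_t(y_t-\hat x).$$
We have $(x-\hat x)\Phi'(x)\ge0$ and $\tfrac12u^2+u\Phi'=\tfrac12(u+\Phi')^2-\tfrac12(\Phi')^2$. Hence (19) and (25) imply
$$\mathcal E(u)+\Lambda\mathbb P(S>K)\le\tfrac12\int_0^1(|u_t^0|+1)^2dt+\tfrac12\Lambda_n^2\,\mathbb E\int_0^{\zeta\wedge1}f_n'(X_t)^2dt. \tag{26}$$

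Put $w_L=\int_{-L}^{x_0}q+\int_{-L}^{\hat x}q$, which tends to $f_n(x_0+\delta)+f_n(\hat x+\delta)$. Applying (18) to $y$ gives
$$\int_0^1(u^0_t)^2dt\le\int_0^1\dot y_t^2\,dt+CL^2=\Lambda_nw_L+CL^2 .$$

It remains to estimate the last term of (26). Since $H\ge0$, for $t<\zeta$ we have
$$X_t\le y_t+\Xi_t,\qquad \Xi_t=\int_{(0,t]}k(t,s)\,d\bar J_s.$$
During the transits, $\mathbb E\Xi_t\le Ct_L\log(1/t_L)$ by (4). Also, Lemma 3(b) gives $f_n'(X_t)^2\le q(y_t)^2+C_\delta1\{\Xi_t>\delta\}$. The transits thus contribute at most
$$\tfrac12\Lambda_nw_L+C_\delta L^6\log\Lambda_n=\tfrac12\Lambda_nw_L+o(\Lambda_n).$$
During the rest, $X_t\le-L+\bar J_1$. Since $f_n'$ decays rapidly and $\bar J_1$ has all moments, this period contributes $o(1)$.

Letting $\delta\to0$ sufficiently slowly, we obtain controls $u^\Lambda$, with overflow probabilities $\varepsilon_\Lambda$, such that
$$\mathcal E(u^\Lambda)+\Lambda\varepsilon_\Lambda\le(w+o(1))\Lambda^{1/m}. \tag{27}$$

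*Step 4: removal of the penalty.* By Theorem 1(a) and (27), $0<\varepsilon_\Lambda\to0$. Put $s_\Lambda=\Lambda^{1-1/m}\varepsilon_\Lambda$. The lower bound and (27) give
$$(1-o(1))\,c_*s_\Lambda^{-1/(m-1)}+s_\Lambda\le w+o(1).$$
The function $c_*s^{-1/(m-1)}+s$ attains its minimum $w$ only at $s=w/m$. Hence $s_\Lambda\to w/m$, and
$$\mathcal E(u^\Lambda)\le(w-w/m+o(1))\Lambda^{1/m}.$$
Given $\delta\in(0,1)$, choose $\Lambda$ by $(w/m)\Lambda^{1/m-1}=(1-\delta)\varepsilon$. Then $\varepsilon_\Lambda\le\varepsilon$ for small $\varepsilon$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves the upper bound in (17). □

### B. Systems with Memory

**Theorem 3** *Consider the Volterra model under (1) and (5). If $x_0+(n-1)a<K<x_0+na$ for an integer $n\ge1$, then*
$$\lim_{\varepsilon\to0}\frac{\log e_K(\varepsilon)}{\log(1/\varepsilon)}=\frac1{\gamma^n-1}.$$

**Proof**

Choose $z\in(0,a)$ and a small $\delta$ with $x_0-3\delta+nz>K$. By Proposition 1, a control with energy at most $B\ge1$ overflows with probability at least a constant times $B^{1-\gamma^n}$. This gives the lower bound.

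For the upper bound, fix $\eta>0$, and fix $\delta>0$ with $x_0+(n-1)a+n\delta<K$. For large $B$, put $L=B^\eta$ and $\tau_j=B^{-(\gamma-1)\gamma^j}$. Let $T_0=0$ and $A_0=\Omega$, and define
$$T_{j+1}=\inf\{t>T_j:\bar J_t-\bar J_{T_j}\ge\delta\},\qquad A_{j+1}=A_j\cap\{T_{j+1}\le T_j+\tau_j\}.$$
The strong Markov property and Markov's inequality give $\mathbb P(A_j)\le CB^{1-\gamma^j}$ for $j\le n$. By Lemma 2, the control
$$u=-L\sum_{j<n}1_{A_j}\varphi_{\tau_j}(\cdot-T_j)$$
has energy at most $CL^2\sum_{j<n}\mathbb P(A_j)B^{\gamma^j}\le CB^{1+2\eta}$.

Outside $A_n$, let $j$ be the last index for which $A_j$ occurs. Until $T_j+\tau_j\le n\tau_0$, the input is at most $(n-1)a+n\delta$, so there is no overflow when $B$ is large. Afterwards, and up to time $\zeta$,
$$X_t\le\sup\xi+M(\bar J_1-L).$$
Therefore, for large $B$,
$$\mathbb P(S>K)\le\mathbb P(A_n)+\mathbb P(\bar J_1>L/2)\le CB^{1-\gamma^n}.$$
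Letting $\eta\to0$ completes the proof. □

## V. EXAMPLES

### A. Optimal Tails

Let $P_B(K)$ be the infimum of $\mathbb P(S>K)$ over controls with $\mathcal E(u)\le B$.

**Corollary 1** *In either model under (1), the following hold for every $B>0$ as $K\to\infty$.*

*(a) If $a<\infty$, then $\log(-\log P_B(K))\sim(K/a)\log\gamma$. If also $\bar\nu(a-h)\ge h^\mu$ for some $\mu>0$ and all small $h$, then $-\log P_B(K)$ lies between two positive multiples of $\gamma^{K/a}$.*

*(b) If $\psi(z)\sim cz^\mu$ with $c,\mu>0$, then*
$$-\log P_B(K)\sim\begin{cases}cK^\mu,&\mu\le1,\\ c\,\big(1-\gamma^{-1/(\mu-1)}\big)^{\mu-1}K^\mu,&\mu>1.\end{cases}$$

**Proof**

By Theorem 1, it suffices to estimate $\Psi$.

(a) A sequence of finite cost in (6) has $n\ge x/a$ terms, so $\Psi(x)\ge\gamma^{x/a-1}$. Equal terms close to $a$ give the matching logarithmic upper bound. Under the additional condition, the terms $z_j=a(1-2^{j-n})$ have sum at least $(n-1)a$. Their cost is at most $C\sum_j\gamma^j(n-j)\le C\gamma^n$.

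(b) Since $\Psi(x)\le\psi(x)$, a nearly optimal sequence has $O(\log x)$ terms. Terms below any fixed size therefore have sum $o(x)$. For the remaining terms, use subadditivity of $z^\mu$ if $\mu\le1$, and Hölder's inequality if $\mu>1$. This gives the lower bound.

For the upper bound, take one term if $\mu\le1$. Otherwise, take $n$ terms proportional to $\gamma^{-j/(\mu-1)}$, let $x\to\infty$, and then let $n\to\infty$. □

For comparison, consider the bridge with $u=0$, or with any additional affine feedback having bounded deterministic coefficients. On a short initial interval, $X_t\ge x_0-\delta+J_t/2$, and $J$ dominates a multiple of a Poisson process. Hence $\mathbb P(S>K)\ge e^{-CK\log K}$ for large $K$.

For unit jumps, such regulators need a ceiling of order at least $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ to reach overflow probability $\varepsilon$. With any positive energy budget, the optimal ceiling is
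$$\log_2\log(1/\varepsilon)+O(1).$$

### B. Explicit Constants

Consider the bridge with $p=0$ and $x_0=\hat x=0$. For unit jumps at unit rate, Theorem 2 gives
$$e_K(\varepsilon)\sim\frac{2(1-K)^2}{\varepsilon}\quad(0<K<1),\qquad e_K(\varepsilon)\sim\frac{2(2-K)^2}{(3\varepsilon)^{1/3}}\quad(1<K<2).$$
The exponents on the following intervals are $1/7$, $1/15$, and so on.

For the measure $\nu(dz)=2e^{-50z}dz$ used in [1], every $K>0$ gives
$$e_K(\varepsilon)\sim1.28\times10^{-4}\,e^{-50K}\,\varepsilon^{-1}.$$

The tempered stable measure fitted to river data in [1] also has all moments. For that measure, Corollary 1 gives $-\log P_B(K)\sim0.031K$ for every $p\ge0$ with $\lambda(x_0)>0$.

## VI. CONCLUSION

Under (1), a ceiling cannot be imposed on a jump OU bridge with probability one at finite expected energy. We determined what can be achieved instead. The optimal tail is governed by the weighted infimum (6), and the energy at a fixed ceiling by the recursion (16). For linear systems with memory, the order of the control kernel sets the base of both laws.

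Several cases remain open. Theorems 2 and 3 exclude ceilings at an exact multiple of the maximal jump above the reference level, and Theorem 3 gives only the exponent. Our controls have no saturation and may drive the state below zero. Adding a floor, or a constraint on the integrated path, would bring the model closer to reservoir operation.

## APPENDIX

**Lemma 1** *(a) Given $\theta\in(0,1)$ and $C_1>0$, there is $C_2$ such that every $x>0$ admits $z_0,\dots,z_{n-1}>0$ with $\sum_jz_j\ge x$ and*
$$\sum_j\gamma^j\psi(z_j)+C_1\gamma^n\le\theta^{-1}\Psi(x+C_2).$$

*(b) The bounds (10) hold with $G(z)=(2+(z\vee\eta))^{\kappa_1}e^{\theta\psi(z\vee\eta)}$.*

**Proof**

(a) Choose $\delta>0$ with $(1+\delta)^2\le1/\theta$, and an integer $l\ge1$ with $C_1\gamma^{1-l}\le\delta$. Choose $z_*$ such that $\psi\ge C_1\gamma^l/\delta$ on $(z_*,\infty)$, and put $C_2=lz_*$. Take a sequence of length $n$ for $\Psi(x+C_2)$ with cost $R\le(1+\delta)\Psi(x+C_2)$.

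If some $z_j$ with $j\ge n-l$ exceeds $z_*$, then $C_1\gamma^n\le\delta R$, and this sequence works. Otherwise $n>l$, and we delete the last $l$ terms. The remaining sum is at least $x$, and $C_1\gamma^{n-l}\le\delta\gamma^{n-1}\le\delta R$.

(b) Put $y'=y+r(y)+(z\vee\eta)$. Since $r(y)\le(1+y)^{-1}-(1+y+\eta)^{-1}$,
$$y'+\frac1{1+y'}\le y+\frac1{1+y}+(z\vee\eta).$$
By (7), $\hat\Psi(y')\le\gamma\hat\Psi(y)+\psi(z\vee\eta)$. Also, $2+y'\le(2+y)(2+(z\vee\eta))$. This proves the first bound.

We have $\nu\{z:\bar\nu(z)\le s\}\le s$. Hence $e^{\theta'\psi}$ is $\nu$-integrable on $[\eta,\infty)$ for every $\theta'<1$. Hölder's inequality and (1) give the second bound. □

**Lemma 2** *In the Volterra model, the equation $g*\varphi_\tau=M\chi(\cdot/\tau)$ has a solution in $L^2(0,1)$, which we extend by zero to negative times. In both models, for finitely many $T_i\ge0$ and $q_i,\tau_i>0$,*
$$\Big\|\sum_iq_i\varphi_{\tau_i}(\cdot-T_i)\Big\|_{L^2(0,1)}^2\le C\sum_iq_i\tau_i^{1-2\sigma}\sum_{j\ge i}q_j .$$

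**Proof**

Let $d_\tau$ be the Riemann–Liouville derivative of order $\sigma$ of $\chi(\cdot/\tau)$. It is supported in $[0,\infty)$ and satisfies $I_\sigma*d_\tau=\chi(\cdot/\tau)$. Its Fourier transform is $(i\omega)^{\sigma-1}\widehat{\chi'}(\tau\omega)$.

The function $\widehat{\chi'}$ decreases rapidly and is bounded by $1$. By Plancherel's theorem,
$$\big|\langle d_{\tau}(\cdot-T),d_{\tau'}(\cdot-T')\rangle_{L^2(\mathbb R)}\big|\le\int|\omega|^{2\sigma-2}\,|\widehat{\chi'}(\tau\omega)|\,d\omega=C\tau^{1-2\sigma}.$$
The integral converges because $\sigma>1/2$. Expanding the square proves the estimate with $d_\tau$ in place of $\varphi_\tau$. For the bridge, these two functions coincide.

For the Volterra model, the operator $f\mapsto f+\ell*f$ has a bounded inverse on $L^2(0,1)$. Indeed, its Neumann series converges in an exponentially weighted norm. The inverse is causal and commutes with delays. Applying it to $Mc_g^{-1}d_\tau$ defines $\varphi_\tau$ and preserves the estimate. □

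**Lemma 3** *(a) For $j\ge1$, $W_j$ is bounded and absolutely continuous, and it vanishes on $(-\infty,K-ja]$. The function $\mathcal JW_{j-1}$ is nondecreasing on $(-\infty,K-(j-1)a]$ and positive on $Z_j\cap\{\lambda>0\}$.*

*(b) Let $f_0$ be a nondecreasing $C^1$ function equal to $0$ on $(-\infty,K-\delta]$ and to $1$ on $[K,\infty)$. Define $f_j$ from $f_0$ by the recursion (16). For $j\ge1$:*

- *$f_j'$ is continuous, vanishes on $[K,\infty)$, and decays faster than every power at $-\infty$;*
- *$f_j=0$ on $(-\infty,K-\delta-ja]$, and $f_j'$ is nondecreasing on $(-\infty,K-\delta-(j-1)a]$;*
- *$f_j\to W_j$ uniformly as $\delta\to0$.*

**Proof**

For a nondecreasing, absolutely continuous $f$ that is constant on $[K,\infty)$, Tonelli's theorem gives
$$\mathcal Jf(x)=\lambda(x)\int_0^\infty f'(x+z)\bar\nu(z)\,dz. \tag{28}$$
Put $\|\phi\|_l=\int_{-\infty}^K(1+|x|)^l|\phi(x)|\,dx$. By (1), $\int_0^\infty(1+z)^l\bar\nu(z)\,dz$ is finite for every $l$. Thus the linear map $f'\mapsto\mathcal Jf$ is bounded in each of these norms. For $\phi,\tilde\phi\ge0$, the Cauchy–Schwarz inequality gives
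$$\big\|\sqrt{\phi}-\sqrt{\tilde\phi}\big\|_l\le C\|\phi-\tilde\phi\|_{2l+2}^{1/2}.$$

For almost every $x<K$, we have $\mathcal JW_0(x)=\lambda(x)\bar\nu(K-x)$, which is finite in every norm. Moreover, $\mathcal Jf_0$ is $\lambda$ times an average of translates of $\bar\nu(K-\cdot)1_{(-\infty,K)}$ by at most $\delta$. It therefore converges to $\mathcal JW_0$ in every norm. By induction, $W_j'$ is finite in every norm and $f_j'\to W_j'$ in every norm. This proves boundedness and uniform convergence. Continuity and rapid decay of $f_j'$ follow inductively from (28).

The vanishing statements follow by induction because jumps do not exceed $a$. Where $f=0$, we have $\mathcal Jf(x)=\lambda(x)\int f(x+z)\,\nu(dz)$, which is nondecreasing in $x$. This proves the monotonicity statements.

Finally, let $x\in Z_j$ with $\lambda(x)>0$. The set of $z$ with $x+z>K-(j-1)a$ has positive $\nu$-measure. By induction, $W_{j-1}(x+z)>0$ for $\nu$-almost every such $z$. Hence $\mathcal JW_{j-1}(x)>0$. □
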